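# Minimax and Bayes estimation in supersmooth deconvolution: geodesic means of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on a closed Riemannian manifold is blurred by $\exp(-a\Lambda^\gamma)$, $\Lambda=\sqrt{-\Delta}$, and observed in Gaussian white noise multiplied by $\epsilon h$, where $h$ is continuous and positive. For $\gamma>1$, which includes the backward heat equation, we show that the sharp asymptotics of the minimax risk on spectral ellipsoids, and of the Bayes risk for spectral Gaussian priors, depend only on the means of $\ln h$ along geodesics. In the minimax problem, the equivalent white noise variance is the geometric mean of $h^2$ on standard tori of dimension at least three ($1<\gamma\le2$). On spheres it is the average of the geometric means over great circles. If the geodesic flow is ergodic and the signal is at least as smooth as the kernel, the geometric mean law holds for a set of effective dimensions of density one. Its unrestricted validity for all superexponential kernels, all such ellipsoids and all direction-dependent weights is equivalent to quantum unique ergodicity averaged over eigenspaces. For signals smoother than the kernel we also find the constant when $\gamma<1$, and when $\gamma=1$ provided that closed geodesics have measure zero.

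## 1. Introduction and main results

### 1.1. Introduction

Let $M$ be a closed connected Riemannian manifold of dimension $d$, with the volume $dt$ normalized to one, and let $\Lambda=\sqrt{-\Delta}$. A real function $x\in L_2(M)$ is to be recovered from

$$dY(t)=(A(\Lambda)x)(t)\,dt+\epsilon h(t)\,dw(t),\qquad t\in M. \tag{1}$$

Here $dw$ is Gaussian white noise, $h$ is a known positive continuous weight, and $\epsilon\to0$. On a torus or a sphere, $A(\Lambda)$ is a convolution. The choice $A(\lambda)=e^{-a\lambda^2}$ gives the backward heat equation, and $A(\lambda)=e^{-a\lambda}$ gives the continuation of a harmonic function. The weight describes uneven precision or uneven density of measurements.

For constant $h$ the problem is diagonal. Sharp results go back to Pinsker [18], and severely ill-posed diagonal problems are treated in [1, 4, 10, 15]. For related density models see [3, 14].

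For nonconstant $h$ the noise covariance does not commute with the kernel. Even so, the sharp constant in heteroscedastic regression depends only on $\int h^2$ [7]. Ermakov [8, 9] reached the same conclusion for deconvolution on the line. The supersmooth case is the subject of [9]: there $h$ enters only through $\|h\|^2$, and projection and Tikhonov estimators are stated to be asymptotically minimax.

We ask which functional of $h$ measures the difficulty of (1). The arithmetic mean $\int h^2$ turns out to be only one of the answers. For $A(\lambda)=e^{-a\lambda^\gamma}$, the minimax risk is asymptotically that of white noise with variance $\epsilon^2$ times the following constant.

| Kernel | Constant | Conditions |
|---|---|---|
| $\gamma<1$ | $\int h^2dt$ | signal smoother than the kernel |
| $\gamma=1$ | average of the exponentiated Poisson integral of $\ln h^2$ along geodesics | the same, and closed geodesics have measure zero |
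| $\gamma>1$ | average of the geometric means of $h^2$ over great circles | $M=S^d$, $d\ge2$ |
| $\gamma>1$ | $\exp\int\ln h^2dt$ | almost all geodesics equidistribute in $M$; signal at least as smooth as the kernel; most effective dimensions, or all $\epsilon$ under condition E below |

We know of no earlier sharp risk asymptotics that involve the geodesic flow. The line is not compact and is not treated here.

The reason for these formulas is as follows. A steep kernel leaves almost no signal just above a given frequency. The observations there can be used to predict the noise at that frequency, so only the prediction error matters. On the circle, its variance is the geometric mean, by the Szegő–Kolmogorov formula [11]. On a manifold, we factorize the noise covariance along the geodesic flow, using a factor that is exactly triangular in the eigenbasis. We then show that this factor changes neither the loss nor the ellipsoid asymptotically.

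Triangular algebras defined by flows come from [2, 17]. Averaging along the flow follows Weinstein [22] and Sjöstrand [21], and the density-one argument follows Shnirelman [20]. A separate stability argument is needed when a few coordinates carry the risk, since linear estimators need not be minimax in that case.

**Notation.** Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $\Lambda$, with real orthonormal eigenfunctions $\phi_j$. We identify a function $F$ with $F(\Lambda)$ and put $F_j=F(\lambda_j)$. We write $P_{jk}=\langle P\phi_k,\phi_j\rangle$, and $\Pi_W$ for the projector onto the frequencies $\lambda_j\le W$. The sign $\sim$ means that the ratio tends to one.

Let $\Phi_s$ be the geodesic flow on the unit cosphere bundle $S^*M$, and $\nu$ the Liouville probability measure. Let $\mathcal A$ be the norm closure of the classical pseudodifferential operators of order zero. We use two standard facts ([5], [12, Chs. 18 and 29], [23]).

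*Symbols and Egorov's theorem.* The principal symbol $P\mapsto p$ is a $*$-homomorphism of $\mathcal A$ onto $C(S^*M)$, whose kernel consists of the compact operators. The operator $e^{is\Lambda}Pe^{-is\Lambda}$ belongs to $\mathcal A$, is norm continuous in $s$, and has symbol $p\circ\Phi_s$.

*Weyl's law.* For classical $P$ of order zero,

$$\sum_{\lambda_j\le W}P_{jj}=c_MW^d\int p\,d\nu+O(W^{d-1}). \tag{2}$$

If closed geodesics have $\nu$-measure zero, the remainder is $c_PW^{d-1}+o(W^{d-1})$.

We allow the noise level to depend on direction as well as position. The noise covariance is $\epsilon^2N$, where $N$ satisfies the following condition.

**H1.** The operator $N\in\mathcal A$ is real, positive and invertible. Its symbol is denoted by $e^{\ell}$.

In (1) we have $N=h^2$ and $\ell=\ln h^2$. In general $\ell$ is continuous and even, that is, invariant under reversal of direction. Every such $\ell$ occurs: take $N=e^L$ with $L$ real symmetric of symbol $\ell$. Put

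$$\bar\ell=\lim_{R\to\infty}\frac1{2R}\int_{-R}^R\ell\circ\Phi_s\,ds\quad(\nu\text{-a.e.}),\qquad g=\exp\int\ell\,d\nu .$$

**H2.** The function $\bar\ell$ is constant $\nu$-almost everywhere.

H2 holds if the flow is ergodic. It also holds on flat tori when $N=h^2$.

**A1.** The function $A$ is positive and nonincreasing, and $A(\lambda+\tau)/A(\lambda)\to0$ as $\lambda\to\infty$ for every $\tau>0$.

For $A(\lambda)=e^{-a\lambda^\gamma}$ this means $\gamma>1$. Define

$$S(W)=\sum_{\lambda_j\le W}A_j^{-2},\qquad \langle P\rangle_W=\frac1{S(W)}\sum_{\lambda_j\le W}A_j^{-2}P_{jj}. \tag{3}$$

**E.** For every $P\in\mathcal A$, $\langle P\rangle_W\to\int p\,d\nu$ as $W\to\infty$.

Condition E says that the eigenfunctions carrying the variance of a projection estimator are equidistributed on average. It holds for every bounded positive $A$ if

$$\frac1{\#\{j:\lambda_j=\lambda\}}\sum_{\lambda_j=\lambda}P_{jj}\to\int p\,d\nu\qquad(P\in\mathcal A) \tag{4}$$

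as $\lambda\to\infty$ along the spectrum. For a simple spectrum, (4) is quantum unique ergodicity, conjectured in negative curvature by Rudnick and Sarnak [19].

### 1.2. Main results. Minimax estimation

The signal belongs to an ellipsoid, and the infimum below is over all estimators:

$$Q=\{x:\|B(\Lambda)x\|\le1\},\qquad \rho_\epsilon(N)=\inf_{\hat x}\sup_{x\in Q}E\|\hat x-x\|^2 . \tag{5}$$

For a number $c>0$, $\rho_\epsilon(c)$ is thus the risk in white noise of variance $c\epsilon^2$.

**B1.** The function $B$ is positive and nondecreasing, and tends to infinity.

**B2.** The function $BA^c$ is nondecreasing for some $c>0$.

For $A=e^{-a\lambda^\gamma}$, B2 covers $B=e^{b(1+\lambda)^\beta}$ with $\beta\ge\gamma>1$, as well as $B=e^{b\lambda^\gamma}$. This is what we mean by a signal at least as smooth as the kernel. Pinsker's risk is

$$\Psi_\epsilon(c)=\min_{\mu>0}\Big\{\mu^2+c\epsilon^2\sum_jA_j^{-2}(1-\mu B_j)_+^2\Big\}. \tag{6}$$

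The first theorem holds on every manifold. It says that only the geodesic means of $\ell$ matter.

**Theorem 1.1.** *Assume A1 and B1, and let $N_1,N_2$ satisfy H1. Suppose that $\int\ell_1\,dm\le\int\ell_2\,dm$ for every $\Phi$-invariant probability measure $m$. Then*
$$\limsup_{\epsilon\to0}\rho_\epsilon(N_1)/\rho_\epsilon(N_2)\le1 .$$

Define the effective dimension $k_\epsilon$ as the first $k$ with $g\epsilon^2\sum_{j\le k}A_j^{-2}>B_k^{-2}$. It runs through all large integers as $\epsilon\to0$. The *geometric mean law* is the relation

$$\rho_\epsilon(N)\sim\rho_\epsilon(g). \tag{7}$$

**Theorem 1.2.** *Assume A1, B1, H1 and H2.*

*(i) Under B2 there is a set $\mathcal K\subset\mathbb N$ of density one, depending on $A,B,N$, such that (7) holds as $\epsilon\to0$ with $k_\epsilon\in\mathcal K$.*

*(ii) Under B2 and E, (7) holds as $\epsilon\to0$ without restriction.*

*(iii) If E holds and $A_j^{-2}=o(S(\lambda_j))$, then $\rho_\epsilon(N)\sim\rho_\epsilon(g)\sim\Psi_\epsilon(g)$. Here B2 is not needed.*

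The equidistribution condition is also necessary.

**Theorem 1.3.** *Let the geodesic flow be ergodic and let $A$ satisfy A1. Then (7) holds for all $N$ satisfying H1 and all $B$ satisfying B1, B2 if and only if E holds. It holds for all such $A,B,N$ if and only if (4) holds.*

On spheres H2 usually fails, and a different mean appears.

**Theorem 1.4.** *Let $M$ be the unit sphere $S^d$, $d\ge2$. Assume A1, B1 and H1. Then*

$$\rho_\epsilon(N)\sim\rho_\epsilon(\mathcal N)\sim\Psi_\epsilon(\mathcal N),\qquad \mathcal N=\int e^{\bar\ell}\,d\nu . \tag{8}$$

The next theorem locates the transition from the arithmetic mean. Put
$$\mathcal P_a\ell=\frac1\pi\int_{-\infty}^\infty\frac{a}{a^2+s^2}\,\ell\circ\Phi_s\,ds,\qquad W_\epsilon=\sup\{W:\epsilon^2S(W)B^2(W)\le1\}.$$

**Theorem 1.5.** *Let $A=e^{-a\lambda^\gamma}$ and $B=e^{b\lambda^\beta}$, with $a,b>0$, $0<\gamma\le1$ and $\beta>\gamma$. Assume H1. If $\gamma=1$, assume also that closed geodesics have $\nu$-measure zero. Then*

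$$\rho_\epsilon(N)\sim\epsilon^2S(W_\epsilon)\cdot\begin{cases}\int e^{\ell}\,d\nu,&\gamma<1,\\[2pt] \int e^{\mathcal P_a\ell}\,d\nu,&\gamma=1.\end{cases} \tag{9}$$

As $a$ goes from $0$ to $\infty$, the second constant decreases from $\int e^\ell d\nu$ to $\int e^{\bar\ell}d\nu$.

Call an estimator *spectral* if it has the form $K(\Lambda)Y$ with a nonrandom function $K$. Projection, Tikhonov and Pinsker estimators are spectral.

**Proposition 1.6.** *Assume A1, B1, H1 and E. The least maximal risk of a spectral estimator is asymptotic to $\Psi_\epsilon(\int e^\ell d\nu)$. If B2 also holds and $c_1>c_2$, then $\limsup\Psi_\epsilon(c_1)/\Psi_\epsilon(c_2)>1$.*

Consequently, under the conditions of Theorem 1.2(ii), or those of Theorem 1.4 together with B2, no spectral estimator is asymptotically minimax in (1) unless $h$ is constant.

**Example 1.** On the circle every invariant measure projects to $dt$. By Theorem 1.1, (7) holds for $N=h^2$ under A1 and B1 alone.

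**Example 2.** Let $M=\mathbb R^d/2\pi\mathbb Z^d$ with $d\ge3$, and let $A=e^{-a\lambda^\gamma}$ with $1<\gamma\le2$. Then, for every $B$ satisfying B1,
$$\rho_\epsilon(h^2)\sim\Psi_\epsilon\Big(\exp\int\ln h^2\,dt\Big).$$
We check the conditions of Theorem 1.2(iii). The diagonal element of $P$ at $e^{in\cdot t}$ is $\int p(t,n/|n|)\,dt+o(1)$. The directions of the integer points with $|n|^2=q$ equidistribute along any sequence of $q$ on which their number tends to infinity, and this number tends to infinity for $q\equiv1\pmod4$. See [6] and [13, Ch. 11]; for $d=3,4$, high powers of $4$ in $q$ only rescale the points.

Since $\gamma\le2$, the weights $A^{-2}(\sqrt q)$ of neighbouring $q$ are comparable. Hence $\sum_{q\le W^2}A^{-2}(\sqrt q)=o(S(W))$. Spheres with boundedly many points are therefore negligible in (3), which gives E. The same relation gives $A_j^{-2}=o(S(\lambda_j))$. For $d=2$ we claim only part (i) of the theorem.

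**Example 3.** Negatively curved manifolds have ergodic flow, so Theorem 1.2(i) applies to all of them. On compact arithmetic congruence hyperbolic surfaces, Lindenstrauss [16] proved that $P_{jj}\to\int p\,d\nu$ in a Hecke eigenbasis. This gives (4), so (7) holds there under A1, B1, B2 and H1.

**Example 4.** On $S^2$, the weight $h^2=e^{\kappa t_3}$ gives $\mathcal N=1$, whereas spectral estimators face the variance $\sinh\kappa/\kappa$. The weight $h^2=e^{\kappa t_3^2}$ gives $\mathcal N=\int_0^1e^{\kappa(1-u^2)/2}du$. For $\kappa\ne0$ this lies strictly between the geometric and arithmetic means.

**Remark 1.** Measurements with variance $v(t)$ and design density $f(t)$ are modelled by $h^2=v/f$. The arithmetic mean is minimized by the Neyman allocation $f\propto\sqrt v$. The geometric mean is minimized by the uniform design, whatever $v$ is.

**Remark 2.** If $\rho_\epsilon(1)$ is slowly varying in $\epsilon$, all weights give equivalent risks, and the theorems say nothing further about $h$. Under B2 the risk decreases at least like a power of $\epsilon$, so the constants matter.

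### 1.3. Main results. Bayes approach

Now let $x$ be a centred Gaussian field with covariance $V(\Lambda)$, independent of the noise.

**V.** The function $V$ is positive and nonincreasing, and $\sum V_j<\infty$.

Denote the Bayes risk by $\bar\rho_\epsilon(N)$. In white noise,

$$\bar\rho_\epsilon(c)=\sum_j\frac{c\epsilon^2V_j}{A_j^2V_j+c\epsilon^2}. \tag{10}$$

The analogue of the Wiener filter considered in [9] is $AV(A^2V+\epsilon^2\int e^\ell d\nu)^{-1}Y$.

**Theorem 1.7.** *Assume A1, V and H1.*

*(i) Theorem 1.1 holds with $\bar\rho_\epsilon$ in place of $\rho_\epsilon$.*

*(ii) Under H2 and E, $\bar\rho_\epsilon(N)\sim\bar\rho_\epsilon(g)$, while the risk of the Wiener filter is asymptotic to $\bar\rho_\epsilon(\int e^\ell d\nu)$. If also $V=O(A^c)$ for some $c>0$ and $\ell$ is not constant, this filter is not asymptotically Bayes.*

*(iii) On $S^d$, $d\ge2$, we have $\bar\rho_\epsilon(N)\sim\int\bar\rho_\epsilon(e^{\bar\ell})\,d\nu$.*

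## 2. Proofs of theorems

### 2.1. Proof of Theorem 1.1

The loss is convex, so we may use randomized estimators. The minimax risk increases with $Q$. It also increases with $N$, because one can add independent noise. The risk for the pair $(\sqrt c\,Q,cN)$ equals $c\rho_\epsilon(N)$.

Consider the model $y_j=x_j+\sigma_j\xi_j$ with independent standard normal $\xi_j$, and put $s_i=\sum_{j\le i}\sigma_j^2$. Take $x_j=\pm\theta\sigma_j$ for $j\le i$, with independent signs and $\theta^2=\min(1,s_i^{-1}B_i^{-2})$. Each sign is missed with probability greater than $1/7$. Hence the minimax risk $r$ satisfies

$$r\ge\tfrac17\min(s_i,B_i^{-2})\quad\text{for every }i. \tag{11}$$

In particular, $\epsilon^2=o(\rho_\epsilon(N))$ whenever $A$ is bounded.

**Lemma 2.1.** *Let $A$ be positive and bounded, assume B1, and let $N_1,N_2$ satisfy H1. If $\ell_1\le\ell_2+\delta$ with $\delta\ge0$, then $\limsup\rho_\epsilon(N_1)/\rho_\epsilon(N_2)\le e^\delta$.*

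*Proof.* Let $c>e^\delta$. The symbol of $cN_2-N_1$ is positive, so this operator is the sum of a positive invertible operator and a compact one. Therefore $N_1\le cN_2+C\Pi_W$ for some fixed $C$ and $W$.

An observation of $x$ with covariance $cN_2+C\Pi_W$ is an observation of $x+z$ with covariance $cN_2$. Here $z$ is an independent Gaussian vector of fixed dimension, with covariance $C\epsilon^2A^{-2}\Pi_W$. For $x\in Q$ we have $x+z\in\sqrt c\,Q$ outside an event of probability $O(e^{-c'/\epsilon^2})$.

Apply a nearly minimax estimator for $(\sqrt c\,Q,cN_2)$ with values in the bounded set $\sqrt c\,Q$. It estimates $x+z$ with risk at most $c\rho_\epsilon(N_2)+O(\epsilon^2)$. Since $E\|z\|^2=O(\epsilon^2)=o(\rho_\epsilon(N_2))$, the lemma follows. ∎

We now construct the factorization. For $u\in C_c^\infty(\mathbb R)$ write $u(\omega)=\int\check u(s)e^{is\omega}ds$. Put $L=\ln N$ and
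$$L[u]=\int\check u(s)\,e^{is\Lambda}Le^{-is\Lambda}\,ds\in\mathcal A .$$
This operator has matrix $u(\lambda_j-\lambda_k)L_{jk}$ and symbol $\int\check u(s)\,\ell\circ\Phi_s\,ds$.

Fix a real even $\chi\in C_c^\infty(-1,1)$ equal to one on $[-\frac12,\frac12]$. Let $L_T=L[\chi(T\cdot)]$, with symbol $\ell_T$. These operators are real, symmetric and bounded uniformly in $T$. Uniform continuity of $\ell$ and the spectral theorem for the flow give

$$\delta_T:=\|\ell-\ell_{1/T}\|_\infty\to0,\qquad \ell_T\to\bar\ell\ \text{ in }L_2(\nu)\qquad(T\to\infty). \tag{12}$$

For $T\ge1$ put
$$u_T(\omega)=\big(\chi(\omega/T)-\chi(T\omega)\big)1_{\omega<0},\qquad \Theta=L[u_T].$$
The function $u_T$ is smooth and supported in $[-T,-1/(2T)]$. Thus $\Theta$ is real and strictly lowers frequencies. Moreover $\Theta+\Theta^*=L_{1/T}-L_T$. Since symbols commute, $e^\Theta e^{L_T}e^{\Theta^*}$ has symbol $\exp\ell_{1/T}$.

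**Lemma 2.2.** *Under A1, B1 and H1, for every $T\ge1$,*

$$\limsup_{\epsilon\to0}\big|\ln\rho_\epsilon(N)-\ln\rho_\epsilon(e^{L_T})\big|\le\delta_T . \tag{13}$$

*Proof.* Let $\tau=1/(4T)$, and let $E_q$ be the spectral projector of $\Lambda$ for $[q\tau,(q+1)\tau)$. The block $E_p\Theta E_q$ vanishes unless $2\le q-p\le4T^2+1$. For $F=1/A$ and for $F=B/A$, monotonicity gives
$$\|E_pF\Theta F^{-1}E_q\|\le\|\Theta\|\,\frac{A(q\tau)}{A((q-1)\tau)}\to0\qquad(q\to\infty).$$
There are finitely many block diagonals. So, given $\delta>0$, we can choose $W$ such that $\Theta'=\Theta(I-\Pi_W)$ satisfies $\|F\Theta'F^{-1}\|\le\delta$ for both choices of $F$.

Put $O=e^{\Theta'}$ and $U=\exp(-A^{-1}\Theta'A)$. Then
$$O^{-1}A=AU,\qquad \|U^{\pm1}\|\le e^\delta,\qquad U^{\pm1}Q\subset e^\delta Q .$$
The invertible map $O^{-1}$ turns an observation of $x$ with covariance $Oe^{L_T}O^*$ into an observation of $Ux$ with covariance $e^{L_T}$. The two minimax risks therefore differ by a factor of at most $e^{4\delta}$.

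Since $\Theta-\Theta'$ has finite rank, the symbol of $Oe^{L_T}O^*$ is $\exp\ell_{1/T}$. Apply Lemma 2.1 in both directions and let $\delta\to0$. ∎

To prove the theorem, put $f=\ell_1-\ell_2$ and $f^R=(2R)^{-1}\int_{-R}^Rf\circ\Phi_s\,ds$. Weak limits of uniform measures on long orbit segments are invariant. Hence, given $\delta>0$, we have $f^R\le\delta$ for some $R$.

Let $N_3$ have logarithmic symbol $\ell_3=\ell_2+f^R$. By Lemma 2.1, $\limsup\rho_\epsilon(N_3)/\rho_\epsilon(N_2)\le e^\delta$.

Next, $(\ell_1-\ell_3)_T=(f-f^R)_T$ tends to zero uniformly as $T\to\infty$, because the kernels $T^{-1}\check\chi(s/T)$ are asymptotically translation invariant in $L_1$. Lemmas 2.1 and 2.2 now give $\rho_\epsilon(N_1)\sim\rho_\epsilon(N_3)$. Let $\delta\to0$. ∎

### 2.2. Estimation in nearly white noise

Under H2 the operator $e^{L_T}$ is close to a constant on most eigenfunctions, but not in norm. This section shows that such closeness is enough.

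Consider models $y_j=x_j+\sigma_j\xi_j$, $x\in Q$, where $\xi$ is Gaussian with covariance $G$ and $C^{-1}\le G\le C$. Everything except $C$ may depend on $\epsilon$. Denote the minimax risk by $r(G)$, and put $e_j=\|(G-I)\phi_j\|$. The entries in row $j$ of $G-I$ and of $G^{-1}-I$ are $O(e_j)$.

Let $\Psi=\min_\mu\{\mu^2+\sum\sigma_j^2(1-\mu B_j)_+^2\}$. At the minimizer put $l_j=(1-\mu B_j)_+$ and $v_j=\sigma_j^2l_j/(1-l_j)$. Differentiation in $\mu$ gives Pinsker's identities

$$\Psi=\sum\sigma_j^2l_j,\qquad\sum B_j^2v_j=1,\qquad\sigma_j^2l_j=\frac{v_j\sigma_j^2}{v_j+\sigma_j^2}. \tag{14}$$

Suppose the $x_j$ have independent $N(0,w_j)$ priors, and put $m_j=w_j/(w_j+\sigma_j^2)$. When estimating $x_j$, reveal all the other coordinates. By convexity of $1/u$, the Bayes risk is at least

$$\sum_j\big(w_j^{-1}+\sigma_j^{-2}(G^{-1})_{jj}\big)^{-1}\ge\sum_j\sigma_j^2m_j-C\sum_j\sigma_j^2m_j^2e_j . \tag{15}$$

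**Lemma 2.3.** *Let $\Gamma$ be a covariance on finitely many coordinates, with $\operatorname{tr}B\Gamma B\le1-\eta$. Let $r_\Gamma$ be the Bayes risk for the prior $N(0,\Gamma)$. Then*
$$r(G)\ge r_\Gamma-22\,\eta^{-1}\|B\Gamma B\|^{1/2}\operatorname{tr}\Gamma .$$

*Proof.* Chebyshev's inequality gives $P(x\notin Q)\le p:=2\eta^{-2}\|B\Gamma B\|$. Put $Q'=Q\cap\{\|x\|^2\le p^{-1/2}\operatorname{tr}\Gamma\}$. Since $E\|x\|^4\le3(\operatorname{tr}\Gamma)^2$, we have $P(x\notin Q')\le4p$.

Project any estimator onto $Q'$. Its risk on $Q'$ does not increase. The event $x\notin Q'$ contributes at most $(8+4\sqrt3)\sqrt p\,\operatorname{tr}\Gamma$ to its Bayes risk. ∎

**Lemma 2.4.** *If $\max_j\sigma_j^2l_j=o(\Psi)$ and $\sum\sigma_j^2l_j^2e_j=o(\Psi)$, then $r(G)\sim\Psi$.*

*Proof.* Fix $\eta\in(0,1)$. Put $w_j=(1-\eta)\min(v_j,\sigma_j^2/\eta)$ if $B_j^2\Psi\le1/\eta$, and $w_j=0$ otherwise. By (14), the discarded coordinates contribute at most $\eta\Psi$ to $\sum\sigma_j^2l_j$. On the others,
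$$(1-\eta)^2l_j\le m_j\le l_j,\qquad w_j\le2\sigma_j^2l_j/\eta .$$
Thus $\sum w_j\le2\Psi/\eta$, $\sum B_j^2w_j\le1-\eta$ and $\max B_j^2w_j\to0$. By (15) and Lemma 2.3, $\liminf r(G)/\Psi\ge(1-\eta)^3$.

Conversely, the estimator $(l_jy_j)$ has maximal risk at most $\Psi+\sum\sigma_j^2l_j^2e_j$. ∎

The next lemma also covers the case in which single coordinates carry a positive share of the risk. Let $k$ be the first index with $s_kB_k^2>1$, and put
$$D_i=s_i^{-1}\sum_{j\le i}\sigma_j^2e_j .$$

**Lemma 2.5.** *Let $\sigma_j$ and $B_j\sigma_j^{-c}$ be nondecreasing in $j$, with $c>0$ fixed. Suppose that, for every fixed $K$, $D_i\to0$ uniformly over the indices with $|i-k|\le K$, and over those with $i\ge k$ and $B_i\le KB_k$. Then $r(G)\sim r(I)$.*

*Proof.* Rescale so that $\Psi=1$. We have $r(I)\le\Psi\le s_{k-1}+B_k^{-2}$. Together with (11), this gives
$$s_{k-1}\le7,\qquad B_k^{-2}\le7,\qquad 1/14\le r(I)\le1 .$$
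By passing to subsequences, it suffices to treat two cases.

*Case 1: $\max_j\sigma_j^2l_j\to0$.* Fix $K\ge7$, and let $i$ be the last index with $s_i\le K$ and $B_i\le KB_k$. Then $i\ge k-1$, so $\sum_{j\le i}\sigma_j^2e_j\le KD_i\to0$.

If $s_j>K$, then $l_j\le1/K$, because $l_js_j\le\Psi$. By (14), the indices with $B_j>KB_k$ contribute at most $7/K^2$ to $\sum\sigma_j^2l_j$. Hence $\sum_{j>i}\sigma_j^2l_j^2e_j=O(1/K)$. As $K$ is arbitrary, Lemma 2.4 applies to both $G$ and $I$.

*Case 2: $\sigma_p^2l_p\ge\kappa^2$ for a fixed $\kappa>0$ and some index $p=p(\epsilon)$.* By (14), $\sigma_p\ge\kappa$ and $B_p\le1/\kappa$.

Fix a small $\eta>0$, then a sufficiently small $\alpha\in(0,\kappa)$, and then a sufficiently large integer $q$. Put $J_0=\{j:\sigma_j\le\alpha\}=\{1,\dots,n\}$. On $J_0$ we have $B_j\le\theta:=\kappa^{-1}(\alpha/\kappa)^c$. For $\theta^2<1/7$ it follows that
$$n<k,\qquad s_n\le7,\qquad k-1-n\le7/\alpha^2 .$$

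Divide the indices from $k$ onwards into consecutive blocks of length $q$. On one of the first $\lceil7/\eta\rceil$ blocks, $B_j^{-2}$ varies by at most $\eta$. Call this block $J_2$. Let $J_1$ consist of the indices between $J_0$ and $J_2$, and put $J=J_1\cup J_2$.

The set $J$ lies within a bounded distance of $k$. Therefore $D_n\to0$, and $e_j\le(7/\alpha^2+|J|)D_j\to0$ for $j\in J$. The submatrices of $G$ and of $G^{-1}$ on $J$ thus tend to the identity.

Let $Q_J$ be the section of $Q$ by the coordinates in $J$. Let $r_J\le1$ be its minimax risk under independent noise. We shall prove

$$\limsup|r(G)-s_n-r_J|=O(\eta). \tag{16}$$

This applies to $G=I$ as well, so it proves the lemma.

*Lower bound.* The ellipsoid contains $\sqrt\eta\,Q_{J_0}+\sqrt{1-\eta}\,Q_J$. Put independent least favourable priors on the two summands, and reveal one component when estimating the other. It follows that $r(G)$ is at least the sum of the minimax risks of the two submodels.

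The information matrix of the second submodel is $(\sigma_i^{-1}(G^{-1})_{ij}\sigma_j^{-1})_{i,j\in J}$. Its risk is therefore eventually at least $(1-\eta)r_J$.

For the first submodel, use (15) and Lemma 2.3 with $w_j=\sigma_j^2/\eta$ and ellipsoid weights $B_j/\sqrt\eta$. The resulting lower bound is
$$s_n/(1+\eta)-Cs_nD_n-O(\theta/\eta^2).$$
For small $\alpha$ this is at least $s_n-O(\eta)-o(1)$.

*Upper bound.* Consider the independent model on $J$ with variances $\tilde\sigma_j^2=(1+\eta)\sigma_j^2$. It has an estimator $\hat x$ with maximal risk at most $r_J+2\eta$.

Put $B_*=\max_{J_2}B_j$. Given $x'\in Q_{J_1}$, extend it to a point of $Q_J$ by independent random values $\pm u$ on $J_2$, where
$$u^2=\frac{1-\|Bx'\|^2}{qB_*^2}\le\frac7q .$$
Let $f_u$ be the resulting density of $y_{J_2}$, and put $z_j=y_j/\tilde\sigma_j$. Since $\ln\cosh v\ge v^2/2-v^4/12$,
$$\inf_{u^2\le7/q}\ln\frac{f_u}{f_0}\ge-\frac7{2q}\Big|\sum_{J_2}\frac{z_j^2-1}{\tilde\sigma_j^2}\Big|-\frac{49}{12q^2}\sum_{J_2}\frac{z_j^4}{\tilde\sigma_j^4}.$$
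Because $\tilde\sigma_j\ge\alpha$, the mean of the right side under $f_0$ is $O_\alpha(q^{-1/2})$. Hence $\int\inf_uf_u\ge1-\eta$ for large $q$.

Draw $\zeta$ from the density proportional to $\inf_uf_u$. This density does not depend on $x'$, and it is at most $f_u/(1-\eta)$ for every admissible $u$. Define $\tilde x=\hat x_{J_1}(y_{J_1},\zeta)$.

For large $q$ the ratio $u/\alpha$ is small, so each coordinate in $J_2$ has Bayes risk at least $(1-\eta)u^2$. Averaging the risk of $\hat x$ over the signs gives, for all $x'\in Q_{J_1}$,
$$(1-\eta)\Big[E\|\tilde x-x'\|^2+B_*^{-2}(1-\|Bx'\|^2)\Big]\le r_J+2\eta .$$

Return to the correlated model. For small $\epsilon$, adding independent noise to $y_{J_1}$ produces exactly the covariance $\operatorname{diag}(\tilde\sigma_j^2)$, so $\tilde x$ can be used. Estimate $x$ by $y_j$ on $J_0$, by $\tilde x$ on $J_1$, and by zero elsewhere. With $x'=x_{J_1}$, the risk is at most
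$$s_n(1+D_n)+E\|\tilde x-x'\|^2+(B_*^{-2}+\eta)(1-\|Bx'\|^2)\le s_n+r_J+O(\eta)+o(1).$$
This proves (16). ∎

### 2.3. Proofs of Theorem 1.2 and Proposition 1.6

Rescale $\epsilon$ so that $g=1$. We use Section 2.2 with $\sigma_j=\epsilon/A_j$ and $G=e^{L_T}$, so that $k=k_\epsilon$ and $e_j^2=((G-I)^2)_{jj}$. The bounds on $G$ are uniform in $T$. By H2 and (12),
$$\eta_T^2:=\int(e^{\ell_T}-1)^2d\nu\to0 .$$
By (13), $\rho_\epsilon(N)\sim r(G)$ whenever $T\to\infty$ slowly enough as $\epsilon\to0$. Condition B2 supplies the monotonicity required in Lemma 2.5.

*Part (i).* By (2), $\limsup n^{-1}\sum_{j\le n}e_j\le\eta_T$. Let $e_T^*(k)$ be the supremum of the means of $e_j$ over integer intervals containing $k$, and let $\delta>2\eta_T$.

For large $n$, an interval that meets $[1,n]$ and is not contained in $[1,2n]$ has mean less than $\delta$. Apply the Hardy–Littlewood weak type inequality to the remaining intervals. It shows that $\{k:e_T^*(k)>\delta\}$ has upper density at most $4\eta_T/\delta$.

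A diagonal choice now gives $T(k)\to\infty$, as slowly as we wish, and a set $\mathcal K$ of density one on which $e^*:=e^*_{T(k)}(k)\to0$.

Since $\sigma_j$ is nondecreasing, $D_i$ is a convex combination of means of $e_j$ over intervals ending at $i$. Hence $D_k\le e^*$, and $D_i\le(K+1)e^*$ for $|i-k|\le K$. If $i\ge k$ and $B_i\le KB_k$, then $\sigma_i\le K^{1/c}\sigma_k$, and
$$s_iD_i\le s_ke^*+K^{2/c}\sigma_k^2(i-k+1)e^*\le(1+K^{2/c})s_ie^* .$$
Lemma 2.5 proves (i).

*Part (ii).* By E and the Cauchy–Schwarz inequality, $\limsup D_i\le\eta_T$ along the indices that end an eigenspace. Order the basis of each eigenspace by increasing $e_j$. If $i_0<i\le i_1$, where $i_0$ and $i_1$ end consecutive eigenspaces, then
$$\sum_{i_0<j\le i}\sigma_j^2e_j\le\frac{i-i_0}{i_1-i_0}\,s_{i_1}D_{i_1}\le s_iD_{i_1}.$$
So $D_i\le D_{i_0}+D_{i_1}$, and $\limsup_iD_i\le2\eta_T$. For fixed $T$, the numbers $D_i$ do not depend on $\epsilon$. Let $T\to\infty$ so slowly that $\sup_{i\ge k_\epsilon/2}D_i\to0$, and apply Lemma 2.5.

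*Part (iii).* Let $l$ be a nonincreasing function of $\lambda$ with values in $[0,1]$ and $\sum A_j^{-2}l_j^2<\infty$. Then $l^2$ is a mixture of indicators $1_{\lambda\le W}$, of total mass at most one. Condition E therefore gives, for $P\in\mathcal A$ and $\delta>0$,

$$\Big|\sum_j\sigma_j^2l_j^2\Big(P_{jj}-\int p\,d\nu\Big)\Big|\le\delta\sum_j\sigma_j^2l_j^2+C(P,\delta)\,\epsilon^2, \tag{17}$$

uniformly in $l$. Taking $P=(G-I)^2$ and Pinsker's weights, we obtain $\limsup\Psi^{-1}\sum\sigma_j^2l_j^2e_j\le\eta_T$.

Also $\Psi\ge l_j\epsilon^2S(\lambda_j)$, so $\sigma_j^2l_j\le\Psi A_j^{-2}/S(\lambda_j)$. For each fixed $j$ we have $\sigma_j^2=o(\Psi)$. Hence $\max\sigma_j^2l_j=o(\Psi)$. Let $T\to\infty$ slowly, and apply Lemma 2.4 to $G$ and to $I$. ∎

*Proof of Proposition 1.6.* The spectral estimator $(l_jy_j)$ has maximal risk $\mu^2+\sum\sigma_j^2l_j^2N_{jj}$, where $\mu=\sup_j|1-l_j|/B_j$. For given $\mu$ the best weights are $(1-\mu B_j)_+$. So (17) with $P=N$ proves the first assertion.

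Under B2, the projection onto $\{j:A_j^4\ge\epsilon\}$ has variance at most $\epsilon\sum A_j^2$ in white noise, and squared bias $O(\epsilon^{c/2})$. Thus $\Psi_\epsilon(1)$ is bounded by a positive power of $\epsilon$. If $\Psi_\epsilon(c_1)/\Psi_\epsilon(c_2)\to1$, iteration along a geometric sequence of noise levels would give $\Psi_\epsilon(1)=\epsilon^{o(1)}$, a contradiction. ∎

### 2.4. Proof of Theorem 1.3

We first record a lower bound. On the range of $\Pi_W$ put
$$\Sigma_W=A^{-1}(\Pi_WN^{-1}\Pi_W)^{-1}A^{-1}.$$
Then $\epsilon^2\Sigma_W$ is the inverse information matrix, and $\operatorname{tr}\Sigma_W\asymp S(W)$. The prior $N(0,K\epsilon^2\Sigma_W)$ has Bayes risk $\frac K{K+1}\epsilon^2\operatorname{tr}\Sigma_W$. Apply Lemma 2.3 and then let $K\to\infty$. This gives

$$\rho_\epsilon(N)\ge(1-o(1))\,\epsilon^2\operatorname{tr}\Sigma_W\qquad\text{if }\ \epsilon^2S(W)B^2(W)\to0 . \tag{18}$$

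Sufficiency of E is Theorem 1.2(ii). Suppose that E fails. Limit points of the states $\langle\cdot\rangle_W$ vanish on compact operators. So there are eigenvalues $W_n\to\infty$ and a probability measure $m\ne\nu$ such that $\langle P\rangle_{W_n}\to\int p\,dm$ for all $P\in\mathcal A$.

The measure $m$ is even, because the $\phi_j$ are real. Choose an even continuous $f$ with $\int f\,d\nu=0>\int f\,dm$. For a small positive multiple $\ell$ of $f$ we have $g=1$ and $\int e^\ell dm<1$.

Put $B=q!/A$ from the $q$-th distinct eigenvalue up to the next one. This function satisfies B1 and B2. Let $W_n'$ be the eigenvalue following $W_n$, and define $\epsilon_n^{-2}=S(W_n)B(W_n)B(W_n')$. Since $B(W_n')/B(W_n)\to\infty$, (18) gives
$$\rho_{\epsilon_n}(1)\ge(1-o(1))\,\epsilon_n^2S(W_n).$$
On the other hand, the projection estimator gives
$$\rho_{\epsilon_n}(N)\le\epsilon_n^2S(W_n)\langle N\rangle_{W_n}+B^{-2}(W_n')=\epsilon_n^2S(W_n)\Big(\int e^\ell dm+o(1)\Big).$$
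Hence (7) fails.

Finally, (4) implies E for every $A$. Conversely, multiply $e^{-\lambda^2}$ by a step function that drops so much at each eigenvalue that the last eigenspace carries a fraction $1-o(1)$ of $S(W)$. This kernel satisfies A1, and for it E is (4). ∎

### 2.5. Proof of Theorem 1.4

The distinct eigenvalues $\sqrt{q(q+d-1)}$ are at least one apart. So, for all $T\ge1$, $L_T$ is the block diagonal part of $L$, and its symbol is $\bar\ell$. By (12) and (13), $\rho_\epsilon(N)\sim\rho_\epsilon(G)$ with $G=e^{L_1}$.

This operator commutes with $\Lambda$. In a common eigenbasis the noise coordinates are independent, with variances $\sigma_j^2=\epsilon^2A_j^{-2}G_{jj}$. The variances within an eigenspace are comparable, and the multiplicities tend to infinity. Hence $\max\sigma_j^2l_j=o(\Psi)$, and Lemma 2.4 gives $\rho_\epsilon(G)\sim\Psi$.

Relation (4) holds on the sphere. Indeed, every limit point of its left side is a rotation invariant probability measure on $S^*M$, and so equals $\nu$. The mean of $G_{jj}$ over an eigenspace therefore tends to $\mathcal N$.

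The value $\Psi$ depends only on the sums of $\sigma_j^2$ over eigenspaces, and finitely many eigenspaces contribute $O(\epsilon^2)$. Thus $\Psi\sim\Psi_\epsilon(\mathcal N)$. The same argument applies to the constant covariance $\mathcal N$. ∎

### 2.6. Proof of Theorem 1.5

Sum by parts in (2), using the two-term form when $\gamma=1$. This shows that E holds and that
$$S(W)\sim cW^{d-\gamma}e^{2aW^\gamma}.$$
Fix $\delta>0$ and put $W_\pm=(W_\epsilon^\gamma\pm\delta)^{1/\gamma}$. Since $\beta>\gamma$,

$$\frac{S(W_\pm)}{S(W_\epsilon)}\to e^{\pm2a\delta},\qquad\epsilon^2S(W_-)B^2(W_-)\to0,\qquad B^{-2}(W_+)=o(\epsilon^2S(W_\epsilon)). \tag{19}$$

For $\gamma=1$ put $O=e^\Theta$ and $G=e^{L_T}$. For $\gamma<1$ put $O=I$ and $G=e^{L_{1/T}}$. In both cases $OGO^*$ has symbol $\exp\ell_{1/T}$. By Lemma 2.1, it suffices to treat this covariance and then let $T\to\infty$.

Put $\tilde O=A^{-1}OA$ and $Z=\tilde O^*\tilde O$. For $\gamma=1$ we have $\tilde O=\exp L[u_T(\omega)e^{a\omega}]\in\mathcal A$. The Poisson kernel has Fourier transform $e^{-a|\omega|}$, so the symbol of $Z$ is $\exp\mathcal P_a(\ell_{1/T}-\ell_T)$. It is bounded uniformly in $T$.

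Write $\Pi=\Pi_W$ and $F=S(W)^{-1/2}A^{-1}\Pi$. Then $\|F\|_2=1$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

*Lower bound.* The operators $O^{\pm1}$ preserve the range of $\Pi$. Hence (18) at $W=W_-$ gives the lower bound
$$(1-o(1))\,\epsilon^2S(W)\operatorname{tr}\big(ZF(\Pi G^{-1}\Pi)^{-1}F\big).$$

*Upper bound.* At $W=W_+$ use the estimator $A^{-1}O\Pi O^{-1}Y$. Its mean is $\tilde O\Pi\tilde O^{-1}x$, which equals $x$ on the range of $\Pi$. Its squared bias is therefore $O_T(B^{-2}(W_+))$, which is negligible by (19). Its variance is $\epsilon^2S(W)\operatorname{tr}(ZFGF)$.

*The traces.* Put $\Pi'=I-\Pi$. We have
$$(\Pi G^{-1}\Pi)^{-1}=\Pi G\Pi-\Pi G\Pi'(\Pi'G\Pi')^{-1}\Pi'G\Pi,\qquad\Pi'GF=\Pi'[G,F].$$
By the Cauchy–Schwarz inequality, both traces equal

$$\langle ZG\rangle_W+O\big(\langle Z^2\rangle_W^{1/2}\,\|[F,G]\|_2\big), \tag{20}$$

with a constant independent of $T$.

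Suppose that $P_{jk}=0$ for $|\lambda_j-\lambda_k|>\tau$. Consider $\|[F,P]\|_2^2=\sum|P_{jk}|^2(F_j-F_k)^2$. The pairs separated by $W$ contribute at most $2\|P\|^2(1-S(W-\tau)/S(W))$. For the pairs below $W$ we have $|F_j-F_k|\le(e^{a|\lambda_j^\gamma-\lambda_k^\gamma|}-1)F_k$. Hence $\limsup_W\|[F,P]\|_2^2$ is zero if $\gamma<1$, and is $O(\tau\|P\|^2)$ if $\gamma=1$ and $\tau\le1$.

Apply this to $P=\ln G$, with $\tau=T$ and $\tau=1/T$ respectively. Since $\|[F,e^P]\|_2\le e^{\|P\|}\|[F,P]\|_2$, the error in (20) vanishes as $W\to\infty$ and then $T\to\infty$.

By E, the main term tends to $\int\exp\ell_{1/T}\,d\nu$ if $\gamma<1$. If $\gamma=1$, it tends to
$$\int\exp\big(\mathcal P_a\ell_{1/T}+\ell_T-\mathcal P_a\ell_T\big)\,d\nu .$$
By (12) and the identity $\mathcal P_a\bar\ell=\bar\ell$, these integrals converge to the constants in (9) as $T\to\infty$. Finally let $\delta\to0$. ∎

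### 2.7. Proof of Theorem 1.7

*Part (i).* The Gaussian Bayes risk increases with the noise covariance and with the prior covariance, and it is jointly homogeneous in them. By (10), $\epsilon^2=o(\bar\rho_\epsilon)$.

In the proof of Lemma 2.1, $x+z$ now has covariance $V+C\epsilon^2A^{-2}\Pi_W$, which is at most $cV$ for small $\epsilon$. In the proof of Lemma 2.2 take $B=V^{-1/2}$. Then $U^{\pm1}x$ has covariance at most $e^{2\delta}V$. Both lemmas therefore hold for $\bar\rho_\epsilon$, and so does Theorem 1.1.

*Part (ii).* Let $g=1$, $G=e^{L_T}$ and $l_j=V_j/(V_j+\sigma_j^2)$. These weights are nonincreasing, and $\sum\sigma_j^2l_j=\bar\rho_\epsilon(1)$. The lower bound (15) and the estimator $(l_jy_j)$ give
$$|\bar\rho_\epsilon(G)-\bar\rho_\epsilon(1)|\le C\sum\sigma_j^2l_j^2e_j .$$
By (17), the right side is at most $C(\eta_T+o(1))\bar\rho_\epsilon(1)$. Letting $T\to\infty$ proves the first assertion. The risk of the Wiener filter is obtained from (17) with $P=N$.

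If $V=O(A^c)$, then for small $\theta>0$,
$$\bar\rho_\epsilon(1)\le\epsilon^{2\theta}\sum V_j^{1-\theta}A_j^{-2\theta}=O(\epsilon^{2\theta}).$$
For nonconstant $\ell$ we have $\int e^\ell d\nu>g$. As in Proposition 1.6, the ratio $\bar\rho_\epsilon(\int e^\ell d\nu)/\bar\rho_\epsilon(g)$ cannot tend to one.

*Part (iii).* In the basis of Section 2.5,
$$\bar\rho_\epsilon(N)\sim\sum_j\frac{\epsilon^2G_{jj}V_j}{A_j^2V_j+\epsilon^2G_{jj}} .$$
Apply (4) to the powers of $G$. The empirical distribution of $G_{jj}$ over an eigenspace converges to the law of $e^{\bar\ell}$ under $\nu$.

On a compact subset of $(0,\infty)$, the functions $v\mapsto v(1+c)/(v+c)$, $c>0$, are uniformly Lipschitz and bounded away from zero and infinity. So the sum over a high eigenspace may be replaced by the corresponding integral, with a relative error that tends to zero uniformly in $\epsilon$. The low eigenspaces contribute $O(\epsilon^2)$. ∎
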